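# A Stretched-Exponential Lower Bound for Randomized Derivative-Free Methods on Well-Conditioned Nonlinear Equations in Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study derivative-free methods for a system $E(x)=0$ in $\mathbb R^n$ when $E$ is bi-Lipschitz but satisfies no monotonicity or Minty condition. We prove that there are absolute constants $\kappa_0$ and $c>0$ with the following property. For all large $n$, every randomized method that uses at most $\exp(n^c)$ evaluations fails with high probability to reduce the residual by even the factor $1-\exp(-n^c)$, on some system with condition number at most $\kappa_0$. The result concerns finite precision. It holds when the values of $E$ carry a bounded or Gaussian relative error as small as $\exp(-n^c)$. It also holds when the values are exact and the evaluation points have at most $n^c/2$ binary digits on each side of the binary point. Under the Minty condition, by contrast, the number of inexact evaluations needed is independent of $n$. Methods with unlimited precision are not covered.

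**AMS subject classifications:** 65H10, 65Y20, 68Q17, 90C56

**Key words:** Unconstrained nonlinear equations, derivative-free methods, bi-Lipschitz mapping, lower complexity bound.

## 1 Introduction

Large systems of nonlinear equations are often solved with values of the mapping alone. Spectral residual methods [10] and hyperplane projection methods [17] are two widely used families of this kind. The theory of projection methods rests on a sign condition, which says that $E(x)$ separates $x$ from the solutions.

Much effort has gone into weakening that condition. Solodov and Svaiter [18] replaced monotonicity by the Minty condition $E(x)^\top(x-x^*)\ge0$. Liu *et al.* [12] proved convergence of an inertial spectral Perry-type projection method under this condition and Lipschitz continuity. Anagnostides *et al.* [1] obtained a polynomial-time method for Lipschitz variational inequalities with a Minty solution. Lipschitz continuity alone is not enough: Sikorski [16] and Hirsch *et al.* [6] proved exponential lower bounds. Babichenko [2] and Rubinstein [14] extended bounds of this type to randomized methods.

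The mappings behind those lower bounds are not injective, so they say nothing about well-conditioned systems. If $E$ distorts all distances by at most a constant factor, then the solution exists and is unique, the residual measures the error, and the residual has no spurious local minimum. With a moderate Lipschitz constant for the Jacobian, Newton continuation finds the solution. Other positive results also use additional structure. Li and Fukushima [11] treated symmetric Jacobians, Grapiglia and Chorobura [5] gave evaluation bounds for Lipschitz Jacobians, and Su *et al.* [19] studied gradient mappings under uniform nondegeneracy.

This raises the question of whether the last sign condition in [12] can be dropped when the system is well conditioned. We show that in finite precision it cannot, whatever search direction, line search or randomization is used. The main features of the result are the following.

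- The lower bound is $\exp(n^c)$, while the condition number is bounded by an absolute constant. The problem is unconstrained, and the method may have unlimited memory and computing power.
- The bound needs only a very small loss of precision, of order $\exp(-n^c)$, either in the values or in the evaluation points. It holds even for independent unbiased noise.
- The method makes essentially no progress on the residual. Under the Minty condition, the extragradient method halves the residual of equally well-conditioned systems with a bounded number of inexact evaluations.

To our knowledge, no superpolynomial lower bound for randomized methods on unconstrained systems with bounded condition number was previously known.

Several tools are borrowed. Lemma 3.1 is a Euclidean version of the path construction of [6, 14], analyzed by the zero-chain argument in the form used in [4]. It plays the role that Lipschitz contractibility of the sphere [3] plays in infinite dimensions. The Fourier estimate in Section 3.2 is the classical one for Sidon sets [15]. The final extension to a homeomorphism is Klee's trick [8], whose Lipschitz form underlies the outer extension theorem of Mahabadi *et al.* [13]. The new ingredients are the compression of Section 3.2 and the hidden coordinates of Section 3.3. Together they allow that trick to be used without raising the dimension.

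Section 2 describes the model. Section 3 constructs the components of the hard systems, and Section 4 proves the lower bound. Section 5 concludes.

## 2 Motivation and model

We consider the system
$$E(x)=0,\qquad E:\mathbb R^n\to\mathbb R^n, \tag{2.1}$$
with starting point $0$. Norms of vectors are Euclidean, and complex spaces are regarded as real Euclidean spaces.

**Assumption 2.1.** There are $0<\mu\le L$ such that
$$\mu\|x-y\|\le\|E(x)-E(y)\|\le L\|x-y\|,\qquad\forall x,y\in\mathbb R^n.$$
We call $\kappa=L/\mu$ the condition number.

The image of such a mapping is closed, and it is open by invariance of domain. Hence (2.1) has exactly one solution $x^*$.

A *method* knows $n$, $L$, $\mu$ and a precision $\sigma\in(0,1/2]$. It chooses each evaluation point as a measurable function of the earlier answers and a random seed. After at most $T$ evaluations it returns a point $\hat x$. We consider three models of finite precision.

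**(A) Bounded error.** The answer at $x$ is $\widetilde E(x)$, where $\widetilde E$ is a fixed mapping with $\|\widetilde E(x)-E(x)\|\le\sigma\|E(x)\|$ for all $x$.

**(B) Gaussian error.** The answer is $E(x)+\sigma n^{-1/2}\|E(x)\|Z$, where $Z$ is a fresh standard Gaussian vector.

**(C) Exact values at discrete points.** The answer is $E(x)$, but $x$ must lie in a prescribed set $\mathcal G\ni0$ satisfying $\|p-p'\|\ge\sigma(1+\|p\|)$ for all distinct $p,p'\in\mathcal G$.

**Remark 2.1.** The vectors whose coordinates lie in $2^{-b}\mathbb Z\cap[-2^b,2^b]$ form a set as in (C), with $\sigma=2^{-2b}/(2\sqrt n)$. In (A) and (B), the evaluation points are arbitrary.

For comparison, we record the standard effect of the Minty condition on the extragradient method [9].

**Proposition 2.1.** *Suppose that Assumption 2.1 holds and that $E(x)^\top(x-x^*)\ge0$ for all $x$. In model (A) with $\sigma\le1/(50\kappa)$, the residual can be halved with $O(\kappa^2\log(2\kappa))$ evaluations.*

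*Proof.* Scale so that $L=1$. Put
$$u=\widetilde E(x),\qquad z=x-u/2,\qquad v=\widetilde E(z),\qquad x^+=x-v/2,$$
and let $r=\|E(x)\|$. Then $\|u\|\ge0.98r$, $\|E(z)\|\le1.51r$ and $\|u-v\|\le0.57r$. Also $v^\top(z-x^*)\ge-\sigma\kappa\|E(z)\|^2$. Hence
$$\|x^+-x^*\|^2-\|x-x^*\|^2=\frac{\|u-v\|^2-\|u\|^2}{4}-v^\top(z-x^*)\le-\frac{r^2}{10}\le-\frac{\|x-x^*\|^2}{10\kappa^2}.$$
Iterating gives the claim. □

The lower bound is built as follows. We first construct a Lipschitz mapping $f$ of $\mathbb R^\nu$ into a hyperplane. It cannot be injective, but it has a Lipschitz left inverse, up to an exponentially small error, at all points that a method can find. We then construct curved coordinates on a second space, in which a block of $\nu$ coordinates is exponentially small at all points that the method can find. Using that block as workspace, we obtain a bi-Lipschitz homeomorphism that is indistinguishable from $f\times\mathrm{id}$. A right-hand side off the hyperplane is then out of reach.

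Below, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line. We use two standard tail bounds. If $u$ is uniform on the unit sphere of $\mathbb R^J$, and $W_i$ are independent centered variables with $|W_i|\le c_i$, then
$$\mathbb P\big(|u^\top w|>t\|w\|\big)\le2e^{-Jt^2/2},\qquad \mathbb P\Big(\Big|\sum_iW_i\Big|>t\Big(\sum_ic_i^2\Big)^{1/2}\Big)\le2e^{-t^2/2}. \tag{2.2}$$
We also use Kirszbraun's theorem [7]: a Lipschitz mapping from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

## 3 Construction

### 3.1 Choosing a direction of small correlation

Let $J$ be a large integer, $M=\lfloor\exp(J/10^5)\rfloor$ and $\beta=1/100$. A call to a mapping $\Theta$ at $w$ is *regular* if $\|\Theta(w)-w\|\ge\beta$.

**Lemma 3.1.** *There is a random $C$-Lipschitz mapping $\Theta$ of $\mathbb R^J$ into its closed unit ball with the following property. For every adaptive randomized procedure making at most $M/2$ calls to $\Theta$, all calls are regular with probability at least $1-1/M$.*

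*Proof.* Let $u_0,\dots,u_M$ be independent uniform unit vectors. If $|u_i^\top u_j|>\beta$ for some $i\ne j$, set $\Theta\equiv u_0$. By (2.2), this has probability at most $(M+1)^2e^{-J/20000}$. Assume that it does not occur.

Let $\Gamma$ be the polygonal path with $\Gamma(i)=u_i$, extended as a constant on each side of $[0,M]$. Let $\varrho(w)$ be the distance from $w$ to the path. Put
$$c_j(w)=\max\{u_j^\top w-1/4,\,0\},\qquad \tau(w)=\frac{\sum_jj\,c_j(w)}{\sum_jc_j(w)}.$$
Suppose that $w$ is within $3\beta$ of the segment $[u_i,u_{i+1}]$. Then $u_j^\top w\le0.04$ for $j\notin\{i,i+1\}$, and one of the two remaining inner products is at least $0.46$. On the ball of radius $0.1$ about $w$, only $c_i$ and $c_{i+1}$ can therefore be nonzero, and their sum is at least $0.11$. Thus $\tau$ is $C$-Lipschitz on that ball. Moreover, the weights with indices $\lfloor\tau(w)\rfloor$ and $\lceil\tau(w)\rceil$ are positive.

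Define two continuous piecewise linear functions. The function $\psi$ equals $2$ on $[0,\beta]$ and $-2$ on $[2\beta,\infty)$. The function $\lambda$ equals $1$ on $[0,2\beta]$ and $0$ on $[3\beta,\infty)$. Both are linear in between. Set
$$\Theta(w)=u_0+\lambda(\varrho(w))\big[\Gamma\big(\tau(w)+\psi(\varrho(w))\big)-u_0\big],$$
with $\Theta(w)=u_0$ when $\varrho(w)\ge3\beta$. This mapping is locally, hence globally, $C$-Lipschitz.

Let $\Theta_p$ be the mapping built in the same way from $u_0,\dots,u_p$. Let $\ell\le M-2$, and suppose that
$$\|w\|\ge2\qquad\text{or}\qquad u_j^\top w\le1/4\ \text{ for all }j>\ell. \tag{3.1}$$
Every segment within $3\beta$ of $w$ then has an endpoint of index at most $\ell$, and $\tau(w)\le\ell$ if such a segment exists. Hence $\Theta(w)=\Theta_{\ell+2}(w)$. The call is also regular, as three cases show.

(a) If $\beta\le\varrho(w)\le2\beta$ or $\varrho(w)\ge3\beta$, then $\Theta(w)$ lies on the path. So $\|\Theta(w)-w\|\ge\beta$.

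(b) If $\varrho(w)<\beta$, then $\Theta(w)=\Gamma(\tau+2)$. Its inner product with $u_{\lfloor\tau\rfloor}$ is at most $\beta$, while that of $w$ exceeds $1/4$.

(c) If $2\beta<\varrho(w)<3\beta$, then $\Theta(w)$ lies on the chord from $u_0$ to $\Gamma(\tau-2)$. For $\tau\le3$ the chord lies on the path, and we argue as in (a). For $\tau>3$ we argue as in (b), using $u_{\lceil\tau\rceil}$.

Now run the procedure with its $i$th call answered by $\Theta_{2i}$. The $i$th point is then independent of the $u_j$ with $j>2i-2$. By (2.2), it satisfies (3.1) with $\ell=2i-2$ except with probability $2Me^{-J/128}$. When this holds for all $i$, the run agrees with the true run and all calls are regular. For large $J$, the total failure probability is at most $1/M$. □

The next lemma uses $\Theta$ to select, in a Lipschitz way, a unit combination of given vectors that has small norm.

**Lemma 3.2.** *For each $\delta\in(0,1)$ there are an integer $H$ and a constant $C_\delta$, depending only on $\delta$, with the following property. Let $D=(J+1)^H$ and let $\mathcal H$ be a Euclidean space. There is a $C_\delta$-Lipschitz mapping $\mathcal A$ from the unit ball of $\mathcal H^D$ to the unit ball of $\mathbb R^D$, evaluated with $H$ calls to $\Theta$. If these calls are regular, then $\alpha=\mathcal A(X)$ satisfies*
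$$\|\alpha\|=1,\qquad\Big\|\sum_{c=1}^D\alpha_cX_c\Big\|\le\delta. \tag{3.2}$$

*Proof.* Choose $H$ and $\epsilon>0$ with $2^{-H}+2\epsilon\le\delta^2$. Split $X$ into $J+1$ equal blocks $X^0,\dots,X^J$, and put
$$w=\epsilon^{-1}\big(\langle X^0,X^i\rangle\big)_{i=1}^J,\qquad p=\frac{\Theta(w)-w}{\max\{\beta,\|\Theta(w)-w\|\}},\qquad X'=\frac{X^0+\sum_ip_iX^i}{\sqrt2}.$$
We always have $\|p\|\le1$ and $\|X'\|\le\|X\|$. We also have $p^\top w\le1$. This is clear if $\|w\|\le1$, and otherwise $(\Theta(w)-w)^\top w\le0$. Therefore
$$\|X'\|^2=\tfrac12\|X^0\|^2+\tfrac12\Big\|\sum_ip_iX^i\Big\|^2+\epsilon\,p^\top w\le\tfrac12\|X\|^2+\epsilon.$$
Both $p$ and $X'$ are Lipschitz in $X$, with constants depending only on $\epsilon$.

Perform this reduction $H$ times, and let $\alpha$ be the tensor product of the $H$ vectors $(1,p)/\sqrt2$. The final vector is $\sum_c\alpha_cX_c$, and its squared norm is at most $2^{-H}+2\epsilon$. If all calls are regular, then every $p$ is a unit vector, and so is $\alpha$. □

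### 3.2 Compression into a hyperplane

We first show how to record a small vector $t\in\mathbb C^d$ in an arbitrary background vector $\theta$. The vector $t$ will be recoverable from the new background, the selected direction $\alpha$, and a short check vector.

Let $d\ge1$, and choose an odd prime $q$ with $Dd\le q\le2Dd$. Put $m=q^2$. We identify $\mathbb R^m$ isometrically with the real functions on $\mathbb F_q^2$, normed by $\|\theta\|^2=\operatorname{av}(\theta^2)$, where $\operatorname{av}$ denotes the average. Assign distinct elements $a\in\mathbb F_q$ to the pairs $(c,l)$ with $c\le D$ and $l\le d$. Define
$$\chi_{cl}(v_1,v_2)=\exp\big(2\pi\mathrm i(av_1+a^2v_2)/q\big),\qquad Z(\alpha,t)=\sum_{c,l}\alpha_ct_l\chi_{cl}.$$
The pair $(a+a',a^2+a'^2)$ determines $\{a,a'\}$. Each character is therefore the product of at most two ordered pairs of the $\chi_{cl}$. Parseval's identity gives
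$$\|Z(\alpha,t)\|=\|\alpha\|\|t\|,\qquad \operatorname{av}|Z(\alpha,t)|^4\le2\|Z(\alpha,t)\|^4. \tag{3.3}$$
Set
$$X_c(\theta)=\frac12\Big(\big(\operatorname{av}(e^{\mathrm i\theta}\bar\chi_{cl})\big)_l,\ \big(\operatorname{av}(e^{2\mathrm i\theta}\bar\chi_{cl}\bar\chi_{c'l'})\big)_{l,c',l'}\Big),\qquad
\xi(\alpha,\theta)=\Big(\sum_c\alpha_c\operatorname{av}(e^{\mathrm i\theta}\bar\chi_{cl})\Big)_l.$$
By Bessel's inequality, $X(\theta)=(X_c(\theta))_c$ has norm at most $1$ and is $2$-Lipschitz. For $\|\alpha\|\le1$, the vector $\xi\in\mathbb C^d$ has norm at most $1$ and is $1$-Lipschitz in each argument.

Call $(\alpha,\theta)$ *balanced* if (3.2) holds with $X=X(\theta)$. For a balanced pair, the Cauchy–Schwarz inequality gives
$$\|\xi(\alpha,\theta)\|\le2\delta,\qquad\big|\operatorname{av}\big(e^{-2\mathrm i\theta}Z(\alpha,t)^2\big)\big|\le2\delta\|t\|^2,\quad\forall t\in\mathbb C^d. \tag{3.4}$$
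Let $\Pi_\varepsilon$ be the pointwise projection onto the complex disc of radius $\varepsilon$. The new background is
$$\theta^+(\theta,\alpha,t)=\theta+\operatorname{Im}\big(e^{-\mathrm i\theta}\,\Pi_\varepsilon Z(\alpha,t)\big). \tag{3.5}$$

**Lemma 3.3.** *There is an absolute $\varepsilon\in(0,1/2)$ such that the following holds with $\delta=\varepsilon^3$. Let $(\alpha,\theta)$ and $(\tilde\alpha,\tilde\theta)$ be balanced, and let $\|t\|,\|\tilde t\|\le32\delta$. Writing $\Delta$ for the difference of corresponding quantities, we have*
$$\|\Delta t\|\le4\|\Delta\xi\|+C\big(\|\Delta\theta^+\|+\|\Delta\alpha\|\big), \tag{3.6}$$
$$\|\Delta\theta\|\le C\big(\|\Delta t\|+\|\Delta\theta^+\|+\|\Delta\alpha\|\big). \tag{3.7}$$

*Proof.* The implied constants in this proof do not depend on $\varepsilon$. Put $p=\Pi_\varepsilon Z(\alpha,t)$, and define $\tilde p$ similarly. By (3.5), pointwise,
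$$\big|\Delta\theta-\Delta\theta^++\operatorname{Im}(e^{-\mathrm i\theta}\Delta p)\big|\le\varepsilon|\Delta\theta|. \tag{3.8}$$
Thus $|\Delta\theta|\le2(|\Delta\theta^+|+|\Delta p|)$. Since $\|\Delta p\|\le\|\Delta t\|+O(\|\Delta\alpha\|)$, this proves (3.7).

We also have $|\Delta\theta|\le|\Delta\theta^+|+2\varepsilon$. Considering separately the cases $|\Delta\theta^+|\le\varepsilon$ and $|\Delta\theta^+|>\varepsilon$, we find
$$\min\{|\Delta\theta|^2,|\Delta\theta|\}\le3|\Delta\theta^+|+3\varepsilon|\Delta\theta|.$$
Expanding the exponential and using (3.8), we obtain
$$e^{\mathrm i\theta}-e^{\mathrm i\tilde\theta}=-\mathrm ie^{\mathrm i\theta}\operatorname{Im}(e^{-\mathrm i\theta}\Delta p)+O\big(|\Delta\theta^+|+\varepsilon|\Delta p|\big). \tag{3.9}$$

Let $W=Z(\alpha,\Delta t)$, so that $\Delta Z=W+Z(\Delta\alpha,\tilde t)$. Let $B$ be the set where $|Z(\alpha,t)|$ or $|Z(\tilde\alpha,\tilde t)|$ exceeds $\varepsilon$. By Markov's inequality, $B$ has relative size at most $2(32\delta/\varepsilon)^2=O(\varepsilon^4)$. Hence (3.3) and Hölder's inequality give $\|W\mathbf 1_B\|=O(\varepsilon\|\Delta t\|)$.

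Outside $B$ we have $\Delta p=\Delta Z$, and everywhere $|\Delta p|\le|\Delta Z|$. Therefore $\|\Delta p-W\|=O(\varepsilon\|\Delta t\|+\|\Delta\alpha\|)$, and (3.9) becomes
$$\big\|e^{\mathrm i\theta}-e^{\mathrm i\tilde\theta}+\mathrm ie^{\mathrm i\theta}\operatorname{Im}(e^{-\mathrm i\theta}W)\big\|=O\big(\|\Delta\theta^+\|+\|\Delta\alpha\|+\varepsilon\|\Delta t\|\big).$$

Take the real inner product with $W$. The first two terms contribute $\langle\xi(\alpha,\theta)-\xi(\alpha,\tilde\theta),\Delta t\rangle$, whose absolute value is at most $(\|\Delta\xi\|+\|\Delta\alpha\|)\|\Delta t\|$. By (3.4), the third term contributes
$$\operatorname{av}\big[\operatorname{Im}(e^{-\mathrm i\theta}W)\big]^2=\tfrac12\|W\|^2-\tfrac12\operatorname{Re}\operatorname{av}(e^{-2\mathrm i\theta}W^2)\ge(\tfrac12-\delta)\|\Delta t\|^2.$$
Consequently,
$$\big(\tfrac12-O(\varepsilon)\big)\|\Delta t\|\le\|\Delta\xi\|+O\big(\|\Delta\theta^+\|+\|\Delta\alpha\|\big).$$
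A sufficiently small $\varepsilon$ gives (3.6). □

From now on, $\varepsilon$, $\delta$ and $H$ are fixed absolute constants. We record each check vector in a further background, at half the previous scale. Let
$$k\ge1,\qquad d=kD,\qquad\nu=2d+km.$$

**Algorithm 1.** Evaluation of $f:\mathbb R^\nu\to\mathbb R^\nu$.

**Step 0.** Write $x=(t,y_1,\dots,y_k)\in\mathbb C^d\times(\mathbb R^m)^k$. If $x=0$, return $0$. Otherwise set $\rho=\|x\|/(2\delta)$ and $r_0=t/\rho$.

**Step 1.** For $j=1,\dots,k$, compute
$$\theta_j=2^jy_j/\rho,\qquad\alpha_j=\mathcal A(X(\theta_j)),\qquad r_j=2^{-j}\xi(\alpha_j,\theta_j).$$

**Step 2.** For $j=1,\dots,k$, compute
$$t_j=2^{j+3}r_{j-1},\qquad f_j=2^{-j}\big(\alpha_j,\ \theta^+(\theta_j,\alpha_j,t_j)\big).$$

**Step 3.** Return $f(x)=\rho\,(1,f_1,\dots,f_k,0,\dots,0)$.

Since $1+kD+km<\nu$, the last coordinate of $f$ is identically zero. One evaluation makes at most $kH$ calls to $\Theta$. We call $x$ *regular* if all these calls are regular. In particular, $0$ is regular.

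**Lemma 3.4.** *The mapping $f$ is $C$-Lipschitz. There is a $C$-Lipschitz mapping $g:\mathbb R^\nu\to\mathbb R^\nu$ with $g(0)=0$ such that*
$$\|g(f(x))-x\|\le C2^{-k}\|x\|\qquad\text{for every regular }x. \tag{3.10}$$

*Proof.* First consider the sphere $\rho=1$. There $\|r_j\|\le2^{-j}$ and $\|t_j\|\le16$. The Lipschitz bounds above give
$$\|\Delta r_j\|\le C\|\Delta y_j\|,\qquad\|\Delta f_j\|\le C\big(\|\Delta y_j\|+\|\Delta r_{j-1}\|\big).$$
Hence $\varphi=(f_1,\dots,f_k,r_k)$ is $C$-Lipschitz on this sphere. It is also bounded by $C$, because $\|f_j\|\le\|y_j\|+2^{1-j}$.

At a regular point of the sphere, (3.4) gives $\|r_j\|\le2\delta2^{-j}$, and this also holds for $j=0$. Thus $\|t_j\|\le32\delta$. For two regular points, Lemma 3.3 yields
$$\|\Delta r_{j-1}\|\le\tfrac12\|\Delta r_j\|+C\|\Delta f_j\|,\qquad\|\Delta y_j\|\le C\big(\|\Delta r_{j-1}\|+\|\Delta f_j\|\big).$$
Take Euclidean norms over $j$ in the first inequality and absorb the terms with factor $1/2$. This gives
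$$\Big(\sum_{j=0}^{k-1}\|\Delta r_j\|^2\Big)^{1/2}\le C\|\Delta\varphi\|.$$
Together with the second inequality, it follows that $\|\Delta x\|\le C\|\Delta\varphi\|$, with $C$ independent of $k$.

For general $x=\rho u$, with $u$ on the sphere, put $f^+(x)=(f(x),\rho r_k)$ and $f^+(0)=0$. Since $\varphi$ and $u$ are bounded, we have
$$\Delta(\rho\varphi)=\tilde\rho\,\Delta\varphi+O(|\Delta\rho|),\qquad\Delta x=\tilde\rho\,\Delta u+O(|\Delta\rho|).$$
The function $\rho$ is $C$-Lipschitz in $x$, and it is itself a coordinate of $f^+$. Therefore $f^+$ is $C$-Lipschitz, and $\|\Delta x\|\le C\|\Delta f^+\|$ for regular points.

By Kirszbraun's theorem, the inverse of $f^+$ on the regular points has a $C$-Lipschitz extension $g^+$. Put $g(v)=g^+(v,0)$. At regular points $\|\rho r_k\|\le2^{-k}\|x\|$, which proves (3.10). □

### 3.3 Hidden coordinates

**Lemma 3.5.** *Let $\nu\ge1$, let $k$ exceed an absolute constant, and put $N=\nu(1+k^{11}\nu)$. Let $P:\mathbb R^N\to\mathbb R^\nu$ select the first $\nu$ coordinates. There is a random homeomorphism $\Phi$ of $\mathbb R^N$ with $\Phi(0)=0$ such that $\Phi$ and $\Phi^{-1}$ are always $C$-Lipschitz and, for each fixed $z$,*
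$$\mathbb P\big(\|P\Phi(z)\|>2^{-k}\|z\|\big)\le8k\nu e^{-k^2/2}. \tag{3.11}$$

*Proof.* The homeomorphism exchanges the first block, $k$ times in succession, with random oscillating functions of decreasing amplitude. We proceed in three parts.

*Part I. Definition.* Put
$$m'=k^{10}\nu,\qquad R_j=k^{-j},\qquad s_j=k^{-j-2}.$$
Write $z=(a,(y_{jli}))$, where $a=Pz$, $j\le k$, $l\le\nu$ and $i\le m'$. Take independent uniform phases $\phi_{jli}\in[0,2\pi)$. Define $b_j,\zeta_j$ with values in $\mathbb R^\nu$ by
$$b_j(z)_l=\frac{\sqrt2R_j}{m'}\sum_{i=1}^{m'}\cos\Big(\frac{\sqrt{m'}\,y_{jli}}{R_j}+\phi_{jli}\Big),\qquad\zeta_j(z)=\|z\|\,b_j(z/\|z\|).$$
Primes on these mappings denote Jacobians. We have $\|b_j'\|\le\sqrt2$, and $\|\nabla^2(w^\top b_j)\|\le\sqrt2\|w\|/R_j$ for each fixed $w$. On the unit sphere, with $\Pi=I-zz^\top$,
$$\zeta_j'=b_j'\Pi+b_jz^\top,\qquad\nabla^2(w^\top\zeta_j)=\Pi\big[\nabla^2(w^\top b_j)+w^\top(b_j-b_j'z)I\big]\Pi. \tag{3.12}$$
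At unit vectors with $\|\zeta_j\|\le1/2$, it follows that
$$\|\zeta_j'\|\le2,\qquad\|\nabla^2(w^\top\zeta_j)\|\le4\|w\|/R_j. \tag{3.13}$$

Fix a smooth function $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $B=2000$, and define
$$\omega_j=\frac{\|(a,\zeta_j)\|}{\|z\|},\qquad Y_j=P^\top\zeta_j-\zeta_j'^\top a,\qquad V_j=\psi\Big(\frac{\omega_j}{Bs_j}\Big)\prod_{i<j}\psi\Big(\frac{\|\zeta_i\|}{s_i\|z\|}\Big)\,Y_j.$$
The field $V_j$ is smooth away from $0$ and positively homogeneous of degree one. Since $\zeta_j'z=\zeta_j$, it is orthogonal to $z$. Let $\Phi_j$ be its flow for time $\pi/2$, which we call stage $j$. With an independent uniformly random orthogonal matrix $U$, set
$$\Phi=\Phi_k\circ\dots\circ\Phi_1\circ U,\qquad\Phi(0)=0.$$
This is a homogeneous, norm-preserving homeomorphism, so all estimates may be made on the unit sphere.

On that sphere, $\zeta_j$ and $\omega_j$ are $\sqrt2$-Lipschitz, and $\|V_j\|\le\sqrt5\,\omega_j$. We obtain two facts.

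(a) Every trajectory of stage $j$ has length $O(s_j)$. All stages after $i$ together therefore move a point by $O(s_i/k)$.

(b) During stage $j$ we have $|\dot\omega_j|\le4\omega_j$. Thus $\omega_j$ changes by a factor of at most $e^{2\pi}<600$.

*Part II. Distortion.* We have
$$Y_j'=P^\top\zeta_j'-\zeta_j'^\top P-\nabla^2(w^\top\zeta_j)\big|_{w=a}.$$
The first two terms form a skew-symmetric matrix. By (3.13), the third is $O(k^{-2})$ on the support of $V_j$. Differentiating the product over $i<j$ contributes $O(s_j\sum_{i<j}s_i^{-1})=O(1/k)$ to $V_j'$. Differentiating the first cutoff contributes $O(1)$, and contributes nothing where $\omega_j\le Bs_j$.

The variational equation now shows that the singular values of $\Phi_j'$ always lie in $[1/C,C]$. They lie in $[e^{-C/k},e^{C/k}]$ if $\omega_j\le Bs_j$ throughout stage $j$.

Follow one point through all stages. Let $j$ be the last stage whose starting point lies in the support of $V_j$. If there is no such stage, then $\Phi'=U$ at the point. Otherwise, all later stages are locally the identity. At the start of stage $j$,
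$$\|a\|\le2Bs_j,\qquad\|\zeta_i\|\le2s_i\quad(i<j).$$
By (a), each stage $i<j$ ended with $\omega_i\le3s_i$. By (b), it satisfied $\omega_i\le Bs_i$ throughout.

Thus at most one stage has distortion larger than $e^{C/k}$. The singular values of $\Phi'$ consequently lie in $[1/C,C]$ away from the origin, and $\Phi$ and $\Phi^{-1}$ are $C$-Lipschitz.

*Part III. A fixed point of the space.* Let $z$ be a fixed unit vector. By (2.2),
$$\|PUz\|\le k\sqrt{\nu/N}\le s_1/2$$
except with probability $2\nu e^{-k^2/2}$.

Suppose inductively that stage $j$ starts with $\|a\|\le s_j/2$, and that each stage $i<j$ ended with $\|\zeta_i\|\le2s_i/3$. The starting point, again denoted by $z$, is independent of the phases of stage $j$. The matrix $b_j'b_j'^\top$ is diagonal, and each diagonal entry is $1$ minus an average of $m'$ independent centered cosines. Apply (2.2) with $t=k$ to each of the following $3\nu$ entries. Except with probability $6\nu e^{-k^2/2}$, we obtain
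$$\|b_j\|=O(s_jk^{-2}),\qquad\|b_j'z\|=O(k^{-4}),\qquad\|b_j'b_j'^\top-I\|=O(k^{-4}).$$

By (a) and (b), all cutoffs in $V_j$ equal $1$ throughout the stage. Relations (3.12) and (3.13) then show that, throughout the stage,
$$\zeta_j'\zeta_j'^\top=I+O(k^{-2}),\qquad\zeta_j'P^\top=(b_j-b_j'z)a^\top=O(s_j).$$
The flow therefore satisfies
$$\dot a=\zeta_j+O(s_jk^{-2}),\qquad\dot\zeta_j=-a+O(s_jk^{-2}).$$
At time $\pi/2$, the pair $(a,\zeta_j)$ equals $(\zeta_j(0),-a(0))+O(s_jk^{-2})$. For large $k$, this gives $\|a\|\le s_{j+1}/2$ and $\|\zeta_j\|\le2s_j/3$, which continues the induction.

After stage $k$ we have $\|a\|\le s_{k+1}\le2^{-k}$. Adding the failure probabilities proves (3.11). □

## 4 Complexity analysis

**Theorem 4.1.** *There are absolute constants $\kappa_0$, $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $e^{-n^c}\le\sigma\le1/2$, and fix one of the models (A), (B), (C). For every randomized method making $T\le e^{n^c}$ evaluations, there is a mapping $E$ satisfying Assumption 2.1 with $L=1/\mu=\sqrt{\kappa_0}$ and $\|E(0)\|=1$ such that*
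$$\mathbb P\Big(\|E(\hat x)\|\ge1-e^{-n^c}\Big)\ge1-e^{-n^c}. \tag{4.1}$$
*In model (A), this holds for a suitable admissible $\widetilde E$.*

*Proof.* Take $J=k^2$ in Section 3. Since $H$ is absolute, there is an absolute constant $A$ with $\nu+N\le k^A$ for all large $k$. Set $k=\lfloor n^{1/A}\rfloor$ and $c=1/(2A)$. For large $n$,
$$T\le2^{k/8},\qquad\sigma\ge2^{-k/8},\qquad(T+1)kH\le M/2.$$
Write points of $\mathbb R^n$ as
$$X=(x,z,w)\in\mathbb R^\nu\times\mathbb R^N\times\mathbb R^{n-\nu-N}.$$
Let $\mathbf e$ be the last coordinate vector of the first block, and define
$$G(X)=(f(x),z,w)-\mathbf e.$$
The last coordinate of $f$ vanishes, so
$$\|G(X)\|\ge1,\qquad\forall X\in\mathbb R^n. \tag{4.2}$$
The rest of the proof has three parts.

*Part I. An ideal run.* Run the method with answers $G(X)$ in models (A) and (C). In model (B), use the answers $G(X)+\sigma n^{-1/2}\|G(X)\|Z$. Count the returned point as one more evaluation point.

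This run can be simulated with at most $(T+1)kH$ calls to $\Theta$. By Lemma 3.1 and averaging, we can fix $\Theta$ so that the first blocks of all evaluation points are regular with probability at least $1-1/M$. This fixes $f$, and we choose $g$ by Lemma 3.4.

The ideal run does not involve $\Phi$. Call $X$ *typical* if $x$ is regular and $\|P\Phi(z)\|\le2^{-k}\|z\|$. By Lemma 3.5 and a second averaging, we can fix $\Phi$ so that all points of the ideal run are typical, except with probability
$$1/M+8(T+1)k\nu e^{-k^2/2}\le2^{-k}. \tag{4.3}$$

*Part II. The system.* Write $\Phi(z)=(h,v)$ with $h\in\mathbb R^\nu$, and define
$$x^+=f(x)+h,\qquad h^+=x-g(x^+),\qquad F(X)=\big(x^+,\ \Phi^{-1}(h^+,v),\ w\big).$$
The mapping $(x,h)\mapsto(x^+,h^+)$ has the inverse
$$x=h^++g(x^+),\qquad h=x^+-f(x).$$
Hence $F$ is a homeomorphism of $\mathbb R^n$, both $F$ and $F^{-1}$ are $C$-Lipschitz, and $F(0)=0$.

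At a typical point, $\|h\|\le2^{-k}\|X\|$, and (3.10) gives $\|h^+\|\le C2^{-k}\|X\|$. Since $\Phi^{-1}$ is Lipschitz,
$$\|F(X)-\mathbf e-G(X)\|\le C2^{-k}\|X\|\qquad\text{for typical }X. \tag{4.4}$$

Set $E=F-\mathbf e+S$, where $S=0$ in models (A) and (B). In model (C), let
$$S(X)=\sum_{\substack{p\in\mathcal G\\ p\text{ typical}}}\big(G(p)-F(p)+\mathbf e\big)\max\Big\{0,\ 1-\frac{2\|X-p\|}{\sigma(1+\|p\|)}\Big\}.$$
By the separation of $\mathcal G$, the summands are nonzero on disjoint open balls. Hence (4.4) shows that $S$ is $C2^{-7k/8}$-Lipschitz, with $S(0)=0$.

In every model, $E$ therefore satisfies Assumption 2.1 with absolute constants when $k$ is large, and $\|E(0)\|=1$. In particular, $\|X\|\le C(1+\|E(X)\|)$. At typical points,
$$\|E(X)-G(X)\|\le C2^{-7k/8}\big(1+\|E(X)\|\big).$$
By (4.2), this forces $\|E(X)\|\ge1/2$. With $\eta=C2^{-7k/8}$ for a suitable $C$, we conclude that
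$$\|E(X)-G(X)\|\le\eta\|E(X)\|,\qquad\|E(X)\|\ge1-\eta\qquad\text{for typical }X. \tag{4.5}$$

*Part III. The actual run.* In model (A), let $\widetilde E=G$ at typical points and $\widetilde E=E$ elsewhere. This is admissible because $\eta\le\sigma$. In model (C), we have $E=G$ at the typical points of $\mathcal G$. In both cases, the actual run agrees with the ideal run whenever all points of the latter are typical.

In model (B), compare the two Gaussian answers at a typical point. By (4.5), their variances have ratio $\gamma=1+O(\eta)$. Their Kullback–Leibler divergence is at most
$$\frac n2(\gamma-1-\ln\gamma)+\frac{n\eta^2}{2\sigma^2}=O(n\eta^2/\sigma^2).$$
By Pinsker's inequality, their total variation distance is $O(\sqrt n\,\eta/\sigma)$. Coupling the answers one at a time therefore adds a failure probability of
$$O(T\sqrt n\,\eta/\sigma)=O(\sqrt n\,2^{-5k/8}).$$

By (4.3), in all three models the returned point is typical with probability at least $1-2^{-k/2}$. For large $n$, both $2^{-k/2}$ and $\eta$ are at most $e^{-n^c}$. Now (4.5) proves (4.1). □

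**Corollary 4.1.** *For all large $n$, the conclusion of Theorem 4.1 holds for every randomized method that makes at most $e^{n^c}$ exact evaluations at points with coordinates in $2^{-b}\mathbb Z\cap[-2^b,2^b]$, where $b\le n^c/2$.*

*Proof.* For large $n$ we have $2^{-2b}/(2\sqrt n)\ge e^{-n^c}$. Apply Remark 2.1 and model (C). □

**Remark 4.1.**

(i) The form $\exp(n^{\Theta(1)})$ of the bound is correct in model (A) with $\sigma\le1/10$. The solution lies within $\|E(0)\|/\mu$ of the origin. Searching a net of this ball with mesh of order $\|E(0)\|/L$ halves the residual with $(C\kappa)^n$ evaluations.

(ii) The theorem applies to any method that uses only values of $E$ in one of the three models. This includes the method of [12], spectral residual and Broyden methods, and Newton methods with finite-difference Jacobians.

(iii) The constants have not been optimized. The proof gives a very large $\kappa_0$ and a very small $c$.

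## 5 Conclusions

Good conditioning cannot replace the Minty condition for derivative-free methods in finite precision. With that condition, a system with bounded condition number needs a bounded number of inexact evaluations to halve its residual. Without it, every randomized method needs more than $\exp(n^c)$ evaluations in the worst case, even at precision $\exp(-n^c)$.

The proof does not cover randomized methods that receive exact values at arbitrary real points, or methods that work with substantially more than $n^c$ digits. It also does not determine whether $\kappa_0$ can be taken arbitrarily close to one.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432, 2025.

[2] Y. Babichenko, *Query complexity of approximate Nash equilibria*, J. ACM, 63(4):36, 2016.

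[3] Y. Benyamini and Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc., 88:439–445, 1983.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184:71–120, 2020.

[5] G. N. Grapiglia and F. Chorobura, *Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations*, Comput. Appl. Math., 40:259, 2021.

[6] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, 5:379–416, 1989.

[7] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., 22:77–108, 1934.

[8] V. L. Klee, *Some topological properties of convex sets*, Trans. Amer. Math. Soc., 78:30–45, 1955.

[9] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Matematicheskie Metody, 12:747–756, 1976.

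[10] W. La Cruz, J. M. Martínez, and M. Raydan, *Spectral residual method without gradient information for solving large-scale nonlinear systems of equations*, Math. Comp., 75:1429–1448, 2006.

[11] D. H. Li and M. Fukushima, *A globally and superlinearly convergent Gauss–Newton-based BFGS method for symmetric nonlinear equations*, SIAM J. Numer. Anal., 37:152–172, 1999.

[12] P. Liu, X. Wu, H. Shao, and T. Wu, *An accelerated spectral Perry-type conjugate gradient projection method for unconstrained nonlinear equations with applications*, CSIAM Trans. Appl. Math., 2025, doi:10.4208/csiam-am.SO-2023-0039.

[13] S. Mahabadi, K. Makarychev, Y. Makarychev, and I. Razenshteyn, *Nonlinear dimension reduction via outer bi-Lipschitz extensions*, in: Proc. 50th ACM Symposium on Theory of Computing, 2018; arXiv:1811.03591.

[14] A. Rubinstein, *Settling the complexity of computing approximate two-player Nash equilibria*, in: Proc. 57th IEEE Symposium on Foundations of Computer Science, 258–265, 2016.

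[15] W. Rudin, *Trigonometric series with gaps*, J. Math. Mech., 9:203–227, 1960.

[16] K. Sikorski, *Optimal solution of nonlinear equations satisfying a Lipschitz condition*, Numer. Math., 43:225–240, 1984.

[17] M. V. Solodov and B. F. Svaiter, *A globally convergent inexact Newton method for systems of monotone equations*, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 355–369, 1998.

[18] M. V. Solodov and B. F. Svaiter, *A new projection method for variational inequality problems*, SIAM J. Control Optim., 37:765–776, 1999.

[19] H. Su, L. Zhang, and J. Zhao, *First-order optimization under uniform nondegeneracy: Geometry, computation, and information*, arXiv:2609.06946, 2026.
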